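\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{\hfill\rule{6pt}{6pt}\medskip}

\begin{document}

\title{Consistent solutions of games in characteristic function form: ordinality, balancedness and a kernel without non-levelness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-empty solutions on all NTU games that satisfy a standard boundedness condition, with infinitely many potential players. Consistency refers to the Davis--Maschler reduced game, extended beyond non-levelled games by requiring that outsiders gain from joining a coalition. We also impose Pareto optimality, anonymity, a weak continuity, and the sharing of losses in two-person games. Every such solution contains another one that depends only on \emph{which} coalitions block, and we characterize all solutions of this kind. An efficient outcome whose blocking coalitions span the pay-off space is selected by every such solution if and only if these coalitions form a balanced family. With converse consistency in place of anonymity exactly one solution remains, an ordinal kernel.
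\end{abstract}

\noindent JEL Classification No.: C71.

\section{Introduction}

For games with transferable utility (TU games), consistency leads to solutions that are never empty: the prenucleolus (Sobolev, 1975) and the prekernel (Peleg, 1986). Without transferable utility (NTU games), existence and consistency have been hard to combine. Peleg (1985) axiomatized the core on games in which it is non-empty. The NTU prekernel is consistent but can be empty (Moldovanu, 1990; Serrano and Shimomura, 1998). The average prekernel has better existence properties, but is consistent only on average (Orshan and Zarzuelo, 2000; Serrano and Shimomura, 2006).

Moreover, this literature works with non-levelled games. Bhattacharya (2022) points out that this assumption brings back some transferability and excludes hedonic games. He axiomatizes the core without it, and suggests that solutions such as the kernel might be studied on similarly rich domains.

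We take up this suggestion and ask what an arbitrary non-empty consistent solution on such a domain must look like. Games are assumed only to satisfy a boundedness condition, and the set of potential players is infinite. Our reduced game equals that of Davis and Maschler (1965) on non-levelled games. Besides non-emptiness and consistency, we require Pareto optimality, anonymity, a weak continuity, and one distributive principle: in a two-person game, if one player gets less than he can get alone, then so does the other. We obtain three main results.

First, cardinal information can always be discarded. Every such solution contains another one which decides on an efficient outcome from the list of its blocking coalitions alone. These ``qualitative'' solutions correspond exactly to the classes of families of coalitions that have four combinatorial and topological properties (Theorem 1).

Second, with converse consistency in place of anonymity there is a unique solution. It selects the efficient outcomes at which every objection of one player against another is reciprocated (Theorem 2). No covariance or symmetry axiom is needed.

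Third, balancedness emerges from the axioms, although none of them refers to a linear structure. Suppose that the coalitions blocking an efficient outcome span the pay-off space. Then all solutions select this outcome if and only if these coalitions form a balanced family (Theorem 3). The proof rests on a sharp threshold theorem for monotone Boolean functions.

These proofs use games that are not non-levelled. Theorem 4 shows that an approximate form of one consequence, that no rule for dividing a two-person loss can be maintained, already holds on non-levelled games.

The closest TU relatives of our solutions are the positive prekernel (Sudh\"olter and Peleg, 2000) and the positive core (Orshan and Sudh\"olter, 2010). These use the sizes of the positive excesses, whereas we keep only their signs. Balanced families enter Sobolev's theorem through Kohlberg's (1971) criterion, with the help of single-valuedness and covariance; we assume neither. Our existence argument is a variant of the KKMS theorem (Shapley, 1973) and of its partnered and strictly balanced versions (see Reny and Wooders, 1996; Kannai and Wooders, 2000). Forcing an outcome into a solution by adding players is Peleg's (1985) idea. The new step is to add players who make the reduced game respond in any prescribed way to the pay-offs.

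Sections 2 and 3 contain the definitions and the axioms. Theorems 1 and 2 are proved in Section 4, Theorem 3 in Section 5 and Theorem 4 in Section 6. Section 7 concludes.

\section{Preliminary definitions and notation}

Let $U$ be an infinite set of potential players. For $x\in\R^N$ and $S\subseteq N$, write $x_S$ for the restriction and $x(S)=\sum_{i\in S}x_i$. We write $x\gg y$ if $x_i>y_i$ for all $i$. The indicator vector of $S$ is $\one_S$, a vector of ones is $\one$, and $[t]_a^b=\min\{b,\max\{a,t\}\}$. Coalitions are non-empty, and $\subset$ denotes proper inclusion.

\head{Definition 1} A {\bf game} is a pair $(N,V)$, where $N\subset U$ is finite and non-empty and, for every coalition $S\subseteq N$, the set $V(S)\subseteq\R^S$ is non-empty, closed and comprehensive, and
\[
V(S)\cap(x+\R^S_+)\ \text{ is bounded for every } x\in\R^S. \tag{B}
\]
The class of all games is $\Gamma$.

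\medskip
Condition (B) is the usual one in the consistency literature. It is stronger than Bhattacharya's, which bounds only the individually rational vectors, and it ensures that reduced games are games. TU games and hedonic games satisfy it. A game is {\bf non-levelled} if $x\in V(S)$, $y\le x$ and $y\ne x$ imply $y\in\inter V(S)$. We assume this only in Section 6.

Let $b_i=\max V(\{i\})$. A coalition $S$ {\bf blocks} $x$ if some $y\in V(S)$ has $y\gg x_S$, that is, if $x_S\in\inter V(S)$. A vector $x\in V(N)$ is {\bf efficient} if $N$ does not block it, and $X(N,V)$ is the set of such vectors. It is {\bf strongly efficient} if no other $y\in V(N)$ has $y\ge x$. A {\bf solution} $\sigma$ assigns a set $\sigma(N,V)\subseteq V(N)$ to each game.

The {\bf gauge} of $V(N)$ is $g(y)=\min\{t\mid y-t\one\in V(N)\}$. It is continuous and non-decreasing, and $g(y+t\one)=g(y)+t$. We have $V(N)=\{g\le0\}$ and $\inter V(N)=\{g<0\}$. By (B), $g(y)\to\infty$ as $y\to\infty$ within any set $x+\R^N_+$.

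\head{Definition 2} A {\bf family} on $N$ is a set $\cB$ of proper coalitions of $N$. Its {\bf trace} on $S\subseteq N$ is $\cB|S=\{E\cap S\mid E\in\cB\}\setminus\{\emptyset,S\}$. Player $i$ {\bf objects against} $j$ if some member of $\cB$ contains $i$ but not $j$. The family is
\begin{itemize}
\item {\bf partnered} if $j$ objects against $i$ whenever $i$ objects against $j$;
\item {\bf balanced} if it is empty, or $\sum_{S\in\cB}\lambda_S\one_S=\one$ for some $\lambda_S>0$;
\item {\bf spanning} if the vectors $\one_S$, $S\in\cB$, span $\R^N$.
\end{itemize}
The {\bf blocking family} $\cB(V,x)$ consists of the proper coalitions that block $x$.

\head{Definition 3} A {\bf class} $\cC$ specifies a set of families on each $N$. The associated {\bf qualitative solution} is
\[
\sigma_\cC(N,V)=\{x\in X(N,V)\mid \cB(V,x)\in\cC\}.
\]
The partnered families give the {\bf ordinal kernel} $K$. The balanced families give the {\bf balanced solution} $\beta$.

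\medskip
The empty family alone gives the core. Every qualitative solution is ordinal: it commutes with increasing bijections of the players' utility scales.

\head{Definition 4} Let $H^N=\{y\in\R^N\mid y(N)=0\}$. A {\bf blocking system} on $N$ assigns a family $\cB(y)$ to every $y\in H^N$, in such a way that
\begin{itemize}
\item each set $O_S=\{y\mid S\in\cB(y)\}$ is open in $H^N$;
\item outside some bounded set, $\{i\}\in\cB(y)$ whenever $y_i=\min_jy_j$.
\end{itemize}
We put $d_S(y)=\min\{1,\operatorname{dist}(y,H^N\setminus O_S)\}$, with $d_S=1$ if $O_S=H^N$. This function is 1-Lipschitz and is positive exactly on $O_S$.

A class is {\bf admissible} if it is closed under renaming players, is closed under traces, contains only partnered families, and is {\bf unavoidable}: every blocking system has a point $y$ with $\cB(y)\in\cC$.

\section{The main axioms}

\noindent 1. {\bf Pareto Optimality} (PO): $\sigma(N,V)\subseteq X(N,V)$.

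\medskip\noindent 2. {\bf Non-emptiness} (NE): $\sigma(N,V)\neq\emptyset$.

\medskip\noindent 3. {\bf Shared Losses} (SL): If $x\in\sigma(\{i,j\},V)$ and $x_i<b_i$, then $x_j<b_j$.

\medskip
SL does not say how a loss is to be divided. The core and the standard solution of two-person TU games satisfy it.

\head{Definition 5} Let $x\in V(N)$ and let $S\subseteq N$ be a coalition. The {\bf reduced game} $(S,V_S^x)$ is obtained by taking $V^x_S(T)$ to be the closure of
\begin{align*}
&\{y\in\R^T\mid (y,x_Q)\in\inter V(T\cup Q)\text{ for some }Q\subseteq N\setminus S\}&&\text{if }T\subset S,\\
&\{y\in\R^S\mid (y,x_{N\setminus S})\in\inter V(N)\}\cup\{y\mid y\ll x_S\}&&\text{if }T=S.
\end{align*}
Here $Q$ may be empty.

\medskip
Thus outsiders cooperate only if they gain, exactly as in the definition of blocking. Also, $S$ can always keep $x_S$, as in Bhattacharya's secession reduced game.

Some such modification is needed on $\Gamma$. Take $V(\{1,2\})=\{y\le(2,1)\}$ and $b=(1,2)$. If outsiders cooperated when indifferent, then PO in the one-person reduced games would leave only $(2,1)$, which violates SL.

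\medskip\noindent 4. {\bf Consistency} (CONS): If $x\in\sigma(N,V)$, then $x_S\in\sigma(S,V^x_S)$ for every coalition $S$.

\medskip\noindent 5. {\bf Weak Continuity from Above} (WCA): Let $V^k(S)=V(S)$ for $S\subset N$, and let $V^k(N)\to V(N)$ in the Hausdorff distance. If $x^k\in\sigma(N,V^k)$, $x^k\ge x$ and $x^k\to x$, then $x\in\sigma(N,V)$.

\medskip
This is Bhattacharya's weak continuity, restricted to sequences $x^k\ge x$.

\medskip\noindent 6. {\bf Anonymity} (AN): $\sigma$ commutes with renaming the players.

\medskip\noindent 7. {\bf Converse Consistency} (CCONS): If $|N|\ge2$, $x\in X(N,V)$ and $x_S\in\sigma(S,V^x_S)$ for every two-person coalition $S$, then $x\in\sigma(N,V)$.

\head{Observation 1} {\em (i) Reduced games belong to $\Gamma$. Reducing to $S$ and then to $T\subseteq S$ is the same as reducing to $T$.

(ii) $\cB(V^x_S,x_S)=\cB(V,x)|S$, and $x_S$ is efficient if $x$ is.

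(iii) For a non-levelled game, $V^x_S$ is the Davis--Maschler reduced game, and it is non-levelled.

(iv) If $\sigma$ satisfies PO, SL and CONS, then $\sigma\subseteq K$.}

\head{Proof.} The sets displayed in Definition 5 are non-empty, open and comprehensive, so each is the interior of its closure. The closures lie in finite unions of sections of the sets $V(T\cup Q)$, so they satisfy (B). The rest of (i), and (ii), can now be read from the formulas. Under non-levelness, $(y,x_Q)\in V(T\cup Q)$ implies $(y',x_Q)\in\inter V(T\cup Q)$ for all $y'\le y$ with $y'\ne y$. Hence the closures are the full sections, which gives (iii). For (iv), apply (ii) and SL to each pair of players.\eop

The next observation uses the perturbation in the proof of Bhattacharya's Theorem 2.

\head{Observation 2} {\em Let $\sigma$ satisfy WCA and let $x\in X(N,V)\setminus\sigma(N,V)$. Then some game $(N,V')$ has a strongly efficient $x'\notin\sigma(N,V')$ with $\cB(V',x')=\cB(V,x)$.}

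\head{Proof.} Put $x^k=x+\one/k$ and $V^k(N)=V(N)\cup\{y\le x^k\}$, leaving the other coalitions unchanged. Then $x^k$ is strongly efficient in $V^k$, and it has the same blocking family as $x$ for large $k$. By WCA, $x^k\notin\sigma(N,V^k)$ for all large $k$.\eop

\section{The main characterization results}

\head{Theorem 1} {\em (i) A qualitative solution $\sigma_\cC$ satisfies Axioms 1--6 on $\Gamma$ if and only if $\cC$ is admissible. In particular, $\beta$ and $K$ satisfy them.

(ii) Every solution satisfying Axioms 1--6 on $\Gamma$ contains a qualitative solution that satisfies them.

(iii) Among the solutions satisfying Axioms 1--6 on $\Gamma$, each contains a minimal one, and each minimal one is qualitative.}

\medskip
The proof uses three lemmas.

\head{Lemma 1.1} {\em If $\cC$ is admissible, then $\sigma_\cC$ satisfies Axioms 1--6.}

\head{Proof.} PO, SL and AN are immediate, and CONS follows from Observation 1(ii). In the situation of WCA, the limit $x$ is efficient. Blocking is an open condition and $x^k\ge x$, so $x^k$ and $x$ have the same blocking family for large $k$. This gives WCA.

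For NE, let $g$ be the gauge of $V(N)$. For $y\in H^N$, the vector $x(y)=y-g(y)\one$ is efficient. If a worst-paid player does not block $x(y)$, then $x(y)\ge(\min_jb_j)\one$. By (B), this confines $x(y)$, and hence $y$, to a bounded set. So $y\mapsto\cB(V,x(y))$ is a blocking system, and unavoidability applies.\eop

\head{Lemma 1.2} {\em The balanced families form an admissible class, and so do the partnered families.}

\head{Proof.} Both classes are closed under renaming and traces, and balanced families are partnered. So it suffices to find a balanced family in a given blocking system with $|N|\ge2$.

For large $R$ let $\Delta=\{y\in H^N\mid y\le R\one\}$, and put
\[
F(y)=\sum_{S}d_S(y)\prod_{i\in S}(R-y_i)\,\one_S .
\]
By Brouwer's theorem, some $y\in\Delta$ is the nearest point of $\Delta$ to $y+F(y)$. This $y$ maximizes $y'\mapsto F(y)\cdot y'$ on $\Delta$. Hence $y_i<R$ implies $F_i(y)\le F_j(y)$ for all $j$. If some $y_j=R$, then a worst-paid player $i$ has $y_i<R$ and $F_i(y)>0=F_j(y)$, which is impossible. So $y\ll R\one$ and all coordinates of $F(y)$ are equal. Therefore $\cB(y)$ is balanced.\eop

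The next lemma is the main construction. A {\bf test} on $N$ consists of a game $(N_c,V_c)$, a strongly efficient vector $x^c$ in it, and a bijection from $N$ to $N_c$. We write $S_c$ for the image of $S\subseteq N$, and $\cB_c$ for the family on $N$ that corresponds to $\cB(V_c,x^c)$.

\head{Lemma 1.3} {\em Let $\sigma$ satisfy PO, NE, SL and CONS on $\Gamma$. Take a blocking system on $N$, $|N|\ge2$, and a finite non-empty set of tests with pairwise disjoint player sets. Then there is $y\in H^N$ such that:

(a) up to renaming, $\cB(y)$ is the blocking family of an outcome selected by $\sigma$, and so is partnered;

(b) $x^c\in\sigma(N_c,V_c)$ for every test $c$ with $\cB_c=\cB(y)$.}

\head{Proof.} {\em The players.} We may take $N$ disjoint from all the $N_c$. Call the members of $N$ {\em hosts}. Call the image $d\in N_c$ of a host $i$ an {\em observer of} $i$, and write $x_d=x^c_d$. For $S\subseteq N$, let $S^*$ consist of the hosts in $S$ and all their observers.

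Add a {\em hub} $h$ and a set $Z$ of {\em switches}: one switch $u_S$ for each proper coalition $S$ of $N$, and one switch $u_d$ for each observer $d$. Let $M=N^*\cup Z\cup\{h\}$.

Let $g_c$ be the gauge of $V_c(N_c)$. For $w\in\R^M$, let $y(w)$ be the orthogonal projection of $w_N$ on $H^N$, and put
\begin{gather*}
G(w)=w_h+w(N)+w(Z)+\sum_cg_c(w_{N_c}),\\
f_{u_S}(w)=d_S(y(w)),\qquad f_{u_d}(w)=[x_d-w_d]_0^1 .
\end{gather*}
Choose $R>0$ larger than every $x_d$, and so large that the boundary condition of Definition 4 applies whenever $\max_iy_i-\min_iy_i\ge R$. Then choose $L\ge|N|R+|Z|$ such that $x_d\ge-L$ for all $d$ and $-L\one\in V_c(T)$ for all $c$ and $T$.

\medskip\noindent{\em The game.} Define $(M,W)$ as follows, for all switches $u$, tests $c$, observers $d$ and proper coalitions $S$ of $N$. Each set is a subset of the pay-off space of the coalition concerned.
\begin{align*}
W(M)&=\{G\le0\},\\
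W(M\setminus\{u\})&=\{G-w_u-f_u/2\le0\},\\
W(M\setminus N_c)&=\{G-g_c\le0\},\\
W(\{u\})&=\{w_u\le0\},\\
W(\{d,u_d\})&=\{w_d\le x_d,\ w_{u_d}\le0\},\\
W(Z\cup\{h\})&=\{w\le|Z|\one\},\\
W(N^*)&=\{w\le R\one\},\\
W(S^*\cup\{u_S\})&=\{w_{u_S}\le0\}\times\{w_S\le R\one\}\times\prod_cD_{c,S},\\
W(S^*)&=\{w\le-L\one\}\cup\bigcup_{c:\,S\notin\cB_c}\big(V_c(S_c)\times(-\infty,R]^{S^*\setminus S_c}\big).
\end{align*}
Here $D_{c,S}=V_c(S_c)$ if $S\in\cB_c$, and $D_{c,S}=(-\infty,R]^{S_c}$ otherwise. In both cases $x^c_{S_c}\in\inter D_{c,S}$. Every other coalition is {\em idle} and has the set $\{w\le-L\one\}$. An idle coalition blocks only if all its members get less than $-L$.

The functions in the first three lines depend only on the pay-offs of the coalition concerned. They are non-decreasing, because $f_{u_S}$ is 1-Lipschitz in $w_N$ and $f_{u_d}$ is non-increasing. They are strictly increasing in $w_h$, so the interiors are given by strict inequalities. The functions $f_u$ are bounded, so (B) holds. Thus $(M,W)\in\Gamma$.

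Take $w\in\sigma(M,W)$ and put $y=y(w)$. Then $G(w)=0$, and $\cB(W,w)$ is partnered by Observation 1(iv). Note that $M\setminus\{u\}$ blocks if and only if $w_u+f_u(w)/2>0$, and that $M\setminus N_c$ blocks if and only if $g_c(w_{N_c})>0$.

\medskip\noindent{\em Step 1. Every switch has $w_u\le0$, and $f_u(w)>0$ implies $w_u<0$. If $w_h\ge-L$, then also $w_u>-1/2$, and $f_u(w)=0$ implies $w_u=0$.}

Every coalition containing $u$ but not $h$ gives $u$ at most $0$, and $\{u\}$ is such a coalition. So $u$ objects against $h$ exactly when $w_u<0$. Therefore $w_u+f_u(w)/2>0$ implies $w_u<0$, which proves the first sentence. If $w_h\ge-L$, then $h$ can object against $u$ only through $M\setminus\{u\}$. So $w_u<0$ implies $w_u+f_u(w)/2>0$, which proves the second.

\medskip\noindent{\em Step 2. Every test has $g_c(w_{N_c})\le0$. If $w_N\ge-L\one$, then $w_{N_c}=x^c$.}

A coalition containing an observer $d$ but not his host is either $\{d,u_d\}$ or idle. By Step 1, $d$ therefore objects against his host exactly when $w_d<x_d$. If $g_c(w_{N_c})>0$, then every host objects against every member of $N_c$. It follows that $w_{N_c}\ll x^c$ and $g_c(w_{N_c})<0$, a contradiction.

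A coalition containing a host but not his observer in $N_c$ is either $M\setminus N_c$ or idle. So if $w_N\ge-L\one$, no host objects against his own observers. Then $w_{N_c}\ge x^c$, and strong efficiency gives equality.

\medskip\noindent{\em Step 3. We have $w_h<|Z|$ and $w_N\ll R\one$.}

Suppose $w_h\ge|Z|$. Then $h$ objects against no host, so no blocking coalition contains a host and omits $h$. The singleton of a host is idle, so $w_N\ge-L\one$. Steps 1 and 2 now apply in full, and $G(w)=0$ gives $w(N)\le-|Z|+|Z|/2<0$. Since $N^*$ does not block, some host gets at least $R$. A worst-paid host $i$ gets less than $0$. By the choice of $R$ we have $\{i\}\in\cB(y)$, and so $w_{u_{\{i\}}}<0$. But then $\{i\}^*\cup\{u_{\{i\}}\}$ blocks, a contradiction.

Hence $w_h<|Z|$, and $Z\cup\{h\}$ blocks. Every host must then object against $h$. Coalitions omitting $h$ give a host at most $R$, so $w_N\ll R\one$.

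\medskip\noindent{\em Step 4. The reduced games.}

By Steps 1 and 2, $w_h+w(N)\ge0$. With Step 3, this shows that the hub and all hosts get more than $-L$. Consequently no player gets less than $-L$, and
\[
w_{N_c}=x^c,\qquad w_{u_d}=0,\qquad w_{u_S}<0\iff S\in\cB(y).
\]
So, for proper $S$, the coalition $S^*\cup\{u_S\}$ blocks exactly when $S\in\cB(y)$, while $S^*$ does not block. No idle coalition blocks. Thus $\cB(W,w)|N=\cB(y)$, and (a) follows from CONS.

Now let $\cB_c=\cB(y)$, and let $S\subset N$. We list the contributions to $W^w_{N_c}(S_c)$ of the coalitions that meet $N_c$ in $S_c$.
\begin{itemize}
\item A coalition $\{d,u_d\}$ contributes nothing, because $u_d$ cannot gain.
\item An idle coalition with a member outside $N_c$ contributes nothing, for the same reason. The idle coalition $S_c$ contributes a subset of $V_c(S_c)$.
\item The coalition $S^*\cup\{u_S\}$ contributes $V_c(S_c)$ if $S\in\cB_c$, and nothing otherwise.
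\item The coalition $S^*$ contributes $V_c(S_c)$ if $S\notin\cB_c$, and nothing otherwise. Indeed, the hosts cannot gain in $\{w\le-L\one\}$, and the members of $S_{c'}$ cannot all gain in the piece belonging to another test $c'$.
\end{itemize}
Hence $W^w_{N_c}(S_c)=V_c(S_c)$. Finally $G(z,w_{M\setminus N_c})=g_c(z)$ for all $z$, so $W^w_{N_c}(N_c)=V_c(N_c)$. The reduced game on $N_c$ is therefore $V_c$, and CONS gives (b).\eop

\head{Proof of Theorem 1.} Let $\sigma$ satisfy Axioms 1--6. Call a family $\cB$ on $N$ {\em accepted} if $x\in\sigma(N,V)$ whenever $x\in X(N,V)$ and $\cB(V,x)=\cB$. Let $\cC$ be the class of accepted families. Then $\sigma_\cC\subseteq\sigma$, and we show that $\cC$ is admissible.

Every family is the blocking family of an efficient vector in some game, as one sees by taking all sets of the form $\{y\le a\}$. So $\cC$ contains only partnered families, by Observation 1(iv). It is closed under renaming by AN.

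{\em Traces.} Let $\cB$ be accepted and $S\subset N$. Let $x'\in X(S,V')$ have blocking family $\cB|S$, and let $g'$ be the gauge of $V'(S)$. Put $x=(x',0)\in\R^N$ and $V(N)=\{y\mid g'(y_S)+y(N\setminus S)\le0\}$. For a proper coalition $E$, write $T=E\cap S$. If $T\ne\emptyset,S$, and either $E\in\cB$ or $E=T\notin\cB|S$, put $V(E)=V'(T)\times(-\infty,1]^{E\setminus S}$. For the other members $E$ of $\cB$, put $V(E)=\{y\le x_E+\one\}$. Give all remaining coalitions the set $\{y\le-L\one\}$, with $L$ large. Then $x$ is efficient, $\cB(V,x)=\cB$ and $V^x_S=V'$. By CONS, $x'\in\sigma(S,V')$. So $\cB|S$ is accepted.

{\em Unavoidability.} For $|N|=1$ this follows from NE and PO. Let $|N|\ge2$, and suppose that a blocking system on $N$ has no accepted value. By Observation 2, each family on $N$ that is not accepted equals $\cB_c$ for a test with $x^c\notin\sigma(N_c,V_c)$. There are finitely many such families, and by AN the tests can be placed on disjoint player sets. This contradicts Lemma 1.3(b).

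With Lemma 1.1, this proves (ii). If $\sigma$ is itself qualitative, its accepted families are exactly those in its class. So (i) follows, using Lemmas 1.1 and 1.2.

Since there are finitely many families on each $N$, the intersection of a chain of admissible classes is admissible. By Zorn's lemma, every admissible class contains a minimal one. Now (iii) follows from (i) and (ii).\eop

We turn to the kernel.

\head{Theorem 2} {\em The ordinal kernel $K$ is the unique solution on $\Gamma$ that satisfies PO, NE, SL, CONS, WCA and CCONS. These six axioms are independent.}

\head{Lemma 2.1} {\em Let $\sigma$ satisfy PO, NE, SL and CONS on $\Gamma$, and let $x$ be strongly efficient in $(N,V)$, $|N|\ge2$. If $x$ is in the core, or if $x\ll b$, then $x\in\sigma(N,V)$.}

\head{Proof.} Apply Lemma 1.3 with $(N,V,x)$ as the only test. If $x$ is in the core, use $\cB(y)=\{\{i\}\mid y_i<0\}$, whose only partnered value is the empty family. If $x\ll b$, then $\cB(V,x)$ contains all singletons, so the constant map $\cB(y)=\cB(V,x)$ is a blocking system.\eop

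In particular, no solution satisfying these four axioms on $\Gamma$ is single-valued, or agrees on TU games with the prekernel or the prenucleolus. Indeed, in the TU game with $v(\{1\})=v(\{2\})=v(\{1,2\})=1$, it selects $(t,1-t)$ for every $t\in(0,1)$.

\head{Proof of Theorem 2.} By Theorem 1, $K$ satisfies the first five axioms. It satisfies CCONS because a family is partnered if and only if all its two-person traces are.

Let $\sigma$ satisfy the six axioms. Then $\sigma\subseteq K$, with equality for one-person games. A partnered family on two players is empty or consists of both singletons. So Lemma 2.1 and Observation 2 give $\sigma=K$ on two-person games. Consistency of $K$ and converse consistency of $\sigma$ now give $K\subseteq\sigma$.

For independence, we give for each axiom a solution other than $K$ that satisfies the remaining five.

\medskip\noindent PO: Take $V(N)$ for one-person games and $K$ otherwise.

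\medskip\noindent NE: Take the core.

\medskip\noindent SL: Take $X$.

\medskip\noindent CONS: Take $K$ for $|N|\le2$ and $X$ otherwise.

\medskip\noindent CCONS: Take $\beta$. In the six-person TU game $v=0$, the vector $(1,1,1,-1,-1,-1)$ lies in $K$. It does not lie in $\beta$, because $x(N)=0$ and $x(S)<0$ for every blocking $S$.

\medskip\noindent WCA: Fix players $1,2$. Let $V_0(\{1,2\})=\{y\le(1,0)\}$, with $b=(0,0)$. Delete from $K(N,V)$ those $x$ for which $1,2\in N$, $x_1=x_2=0$ and $V^x_{\{1,2\}}=V_0$. CONS and CCONS follow from Observation 1(i). If $x$ is deleted, then Definition 5 shows that $x+\varepsilon\one_{\{1\}}\in V(N)$ for small $\varepsilon>0$. This vector is efficient, has the same blocking family as $x$, and is not deleted. So NE holds.\eop

\section{Balancedness as an implication of the axioms}

The six-person example shows the price of converse consistency: $K$ violates individual rationality even in an additive game. In contrast, $\beta$ equals the core in every TU game with a non-empty core. Indeed, a non-empty balanced blocking family gives $\sum_S\lambda_Sv(S)>v(N)$. We now show that the place of balancedness here is determined by the axioms.

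\head{Theorem 3} {\em (i) The balanced solution $\beta$ is minimal among the solutions satisfying Axioms 1--6 on $\Gamma$.

(ii) Let $x\in X(N,V)$ have a spanning blocking family. Then $x$ is selected by every solution satisfying Axioms 1--6 on $\Gamma$ if and only if this family is balanced.}

\head{Proof of part (i).} Let $\sigma\subseteq\beta$ satisfy the axioms, and suppose that $x\in\beta(N,V)\setminus\sigma(N,V)$. Then $|N|\ge2$, and by Observation 2 we may take $x$ strongly efficient. Put $\cB=\cB(V,x)$. By Lemma 1.3, we reach a contradiction once we find a blocking system whose only balanced value is $\cB$.

Let $H_0=\{y\in H^N\mid y(S)=0\text{ for all }S\in\cB\}$. Write $y=y'+y''$ with $y'\in H_0$ and $y''\perp H_0$, and put
\[
a=y'+\big[\,\|y''\|-1\,\big]_0^1\;y''.
\]
For $S\notin\cB$, let $S\in\cB(y)$ when $a(S)<0$. For $S\in\cB$, let $S\in\cB(y)$ when $\|y''\|<1$ or $y''(S)<0$. These conditions are open, and for every $S$,
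\[
a(S)<0\ \Longrightarrow\ S\in\cB(y)\ \Longrightarrow\ a(S)\le0 .
\]
As $\|a-y\|\le2$, this is a blocking system.

If $a\ne0$, then $a(N)=0$ and some $a_i<0$, so the implications show that $\cB(y)$ is not balanced. If $a=0$, then $y'=0$ and $\|y''\|\le1$. For $\|y''\|<1$ we get $\cB(y)=\cB$. For $\|y''\|=1$ we get $\cB(y)=\{S\in\cB\mid y''(S)<0\}$. This family is non-empty, because $\cB$ is balanced and $y''\notin H_0$. It is not balanced, because $y''(N)=0$.\eop

Part (ii) needs two lemmas. The first puts unavoidability in geometric form. Points $p_m\in\R^r$, $m\in M$, define the family
\[
\cG(p)=\Big\{\emptyset\ne E\subset M\ \Big|\ \min_{m\in E}p_{m,k}>\max_{m\notin E}p_{m,k}\text{ for some }k\Big\}.
\]
Its trace on a subset of $M$ is the family defined by the corresponding points. If $\cG(p)$ is partnered, the points form an {\em antichain}: $p_m\le p_{m'}$ implies $p_m=p_{m'}$.

\head{Lemma 3.1} {\em Let $\cC$ be admissible. Let $M$ be a finite set with a distinguished element $0$, let $T=[-1,1]^{M\setminus\{0\}}$, and let $\Xi$ be a non-empty compact convex subset of a Euclidean space. Let $p_m:T\times\Xi\to\R^r$ and $\Phi:T\times\Xi\to\Xi$ be continuous. Suppose that, for $m\ne0$, we have $p_m\ll p_0$ when $t_m=-1$ and $p_m\gg p_0$ when $t_m=1$. Then some $(t,\xi)$ satisfies $\Phi(t,\xi)=\xi$ and $\cG(p(t,\xi))\in\cC$.}

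\head{Proof.} First let $\Xi$ be a point. For $y\in H^M$ put $t_m=[y_0-y_m]_{-1}^1$. Let $\cB(y)$ be $\cG(p(t))$ together with the singletons $\{i\}$ for which $y_i<\max_my_m-2$. This is a blocking system, so $\cB(y)\in\cC$ for some $y$.

Suppose that some $i$ has $y_i<y_j-2$, where $y_j=\max_my_m$. If $y_j\ge y_0+1$, then $p_j\ll p_0$, so $0$ objects against $j$ but not conversely. Otherwise $\{0\}$ has not been added and $y_i<y_0-1$. Then $p_i\gg p_0$, so $i$ objects against $0$ but not conversely. Both cases are impossible, and hence $\cB(y)=\cG(p(t))$.

In general, rescale so that $\Xi\subset(-1,1)^d$. Add $d$ elements to $M$, with parameters $\tau\in[-1,1]^d$. Let $\xi$ be the nearest point of $\Xi$ to $\tau$, and give the $j$th new element the point $p_0+(\tau_j-\Phi_j(t,\xi))\one$. The first case applies. The antichain property gives $\tau=\Phi(t,\xi)\in\Xi$, so $\xi=\tau$. Finally take the trace on $M$.\eop

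Let $[r]=\{1,\dots,r\}$. Let $\mu_p$ be the law of a random set $A\subseteq[r]$ containing each element independently with probability $p$. Write $E_p$ for its expectation, and let $\nu=\int_0^1\mu_p\,dp$. For a real function $f$ on the subsets of $[r]$, put
\[
I_k(p)=E_p\big[f(A\cup\{k\})-f(A\setminus\{k\})\big],\qquad \Sh_k(f)=\int_0^1I_k(p)\,dp .
\]
These are the Shapley values of $f$. We have $\sum_kI_k(p)=\frac{d}{dp}E_pf$, and so $\sum_k\Sh_k(f)=f([r])-f(\emptyset)$.

The second lemma is a form of a theorem of Kalai (2004). We derive it from the following theorem of Friedgut (1998). {\em For all $\alpha,C,\zeta>0$ there is $J_0$ with this property: if $p\in[\alpha,1-\alpha]$ and a monotone $\{0,1\}$-valued $f$ has $\sum_kI_k(p)\le C$, then $\mu_p(f\ne g)\le\zeta$ for some $\{0,1\}$-valued $g$ that depends on at most $J_0$ coordinates.}

\head{Lemma 3.2} {\em Let $f_r$ be a sequence of monotone $\{0,1\}$-valued functions with $\max_k\Sh_k(f_r)\to0$ and $\nu(f_r=0)\to\pi\in(0,1)$. Then $E_pf_r\to0$ for $p<\pi$, and $E_pf_r\to1$ for $p>\pi$.}

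\head{Proof.} Suppose that a monotone $\{0,1\}$-valued $f$ has $\alpha\le E_pf\le1-\alpha$ on a subinterval of $[\alpha,1-\alpha]$ of length $\gamma$. At some $p$ in the first half of this interval, $\sum_kI_k(p)\le2/\gamma$. Friedgut's theorem with $\zeta=\alpha^2/4$ gives a function $g$ depending on a set $J$ of at most $J_0$ coordinates. We have $\mu_p(g=1)\ge\alpha/2$, and so $\mu_p(f=0\mid g=1)\le\alpha/2$.

By monotonicity, $E_{p'}f(A\cup J)\ge1-\alpha/2$ for all $p'\ge p$. On the second half of the interval, adding the elements of $J$ one at a time gives
\[
\alpha/2\le E_{p'}\big[f(A\cup J)-f(A)\big]\le\alpha^{-J_0}\sum_{k\in J}I_k(p').
\]
Hence some $\Sh_k(f)$ is at least $\gamma\alpha^{J_0+1}/(4J_0)$, a bound independent of $r$.

It follows that no pointwise subsequential limit of the non-decreasing functions $p\mapsto E_pf_r$ takes values in $(0,1)$ at two points of $(0,1)$. Every such limit has integral $1-\pi$, so it jumps from $0$ to $1$ at $\pi$. Helly's selection theorem completes the proof.\eop

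\head{Proof of part (ii) of Theorem 3.} Necessity holds because $\beta$ satisfies the axioms. For sufficiency, by Theorem 1 we must show that a balanced spanning family $\cB$ on $N$ belongs to every admissible class $\cC$. Let $n=|N|\ge2$.

The antichain supplied by Lemma 3.1 may have any shape. We shall adjust the sides of a box until no coordinate has much influence on the way the antichain cuts the box. After a random grouping of the coordinates, the cut then behaves almost like a hyperplane. (Brakensiek, Guruswami and Sandeep, 2023, obtain threshold functions from small Shapley values in a similar way.)

\medskip\noindent{\em Step 1. Constants.} There are $\varepsilon\in(0,1/2)$ and continuous functions $\lambda_S\ge0$ on $[-1,1]^N$, one for each proper coalition $S$, such that
\[
\sum_S\lambda_S(z)\one_S=\one+z,\qquad\text{and}\qquad\{S\mid\lambda_S(z)>0\}=\cB\ \text{ if }\|z\|_\infty\le\varepsilon .
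\]
Indeed, since $\cB$ is balanced and spanning, the equation has an affine solution supported on $\cB$ and positive on $\cB$ for $\|z\|_\infty\le2\varepsilon$. Outside $\|z\|_\infty\le\varepsilon$, pass by convex combinations to the solution that gives weight $1+z_i$ to $\{i\}$. Note that $\lambda_S\le2$.

Fix an integer $q$ with $q\varepsilon/2\ge2^n$. A {\em label} is a pair $(S,j)$, with $S$ a proper coalition and $j\in[2q]$. There are $q/\pi$ labels, where $\pi=1/(2(2^n-2))$. Fix a continuous non-decreasing function $\chi$ on $[-1,1]$ that vanishes on $[-\varepsilon,\varepsilon]$ and has $\chi(\pm1)=\pm2$.

\medskip\noindent{\em Step 2. The points.} Let $r$ be large and even. Put
\[
P=\Big\{\ell\in[0,1]^r\ \Big|\ \sum_k\ell_k=r/2\Big\},\qquad\Xi=P\times[0,1],
\]
and write $\xi=(\ell,a)$. For $A\subseteq[r]$, let $v_A\in\R^r$ equal $\ell$ on $A$ and $0$ elsewhere. We use three kinds of points.
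\begin{itemize}
\item The distinguished point is $p_0=a\one$.
\item For each $A\subseteq[r]$ there is a point $p_A=v_A-s_A\one$, where $s_A=-2t_A$.
\item For each map $c$ from $[r]$ to the labels there is a copy $\{(c,i)\mid i\in N\}$ of $N$. Write $z=(t_{c,i})_{i\in N}$ for its parameters. If $c(k)=(S,j)$, the $k$th coordinate of $p_{c,i}$ is
\[
\chi(z_i)+\ell_k\,\one_S(i)\,\big[q\lambda_S(z)-j+1\big]_0^1 .
\]
\end{itemize}
The boundary conditions of Lemma 3.1 hold.

Regard $s$ as a function of $A$. The quantile $Q_\theta(s)=\min\{u\mid\nu(s\le u)\ge\theta\}$ is continuous in $s$. Put $\delta=Q_{2/r}(|s|)$ and $\psi(A)=[s_A]_{-\delta}^{\delta}$. Let $\Phi$ replace $\ell$ by the nearest point of $P$ to $\ell-\Sh(\psi)$, and $a$ by $[a+Q_\pi(s)]_0^1$.

Take the parameters given by Lemma 3.1. The points then form an antichain.

\medskip\noindent{\em Step 3. A sharp threshold.} Comparing $p_A$ with $p_0$ gives $-a\le s_A\le1-a$. If $Q_\pi(s)>0$, the fixed point equation gives $a=1$, and so $s\le0$. If $Q_\pi(s)<0$, it gives $a=0$, and so $s\ge0$. Both are contradictions, so $Q_\pi(s)=0$.

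Call $k$ {\em active} if $\ell_k>0$. The number $r'$ of active coordinates is at least $r/2$. By the antichain property, $s_A$ depends only on the active part of $A$, and is strictly increasing in that part. Under $\nu$, a given active part of size $j$ has probability $1/\big((r'+1)\binom{r'}{j}\big)$. The LYM inequality therefore gives
\[
\nu(s=0)\le1/(r'+1)<2/r .
\]
Hence $\delta>0$. By the definition of $\delta$, we also have $\nu(|s|<\delta)<2/r$.

The fixed point equation says that $\ell$ minimizes $\ell'\mapsto\sum_k\ell'_k\Sh_k(\psi)$ on $P$. So $\Sh_k(\psi)\le\Sh_j(\psi)$ whenever $\ell_k>0$ and $\ell_j<1$. There are at least $r/2$ such indices $j$. The Shapley values of $\psi$ are non-negative, have sum at most $2\delta$, and vanish at inactive coordinates. Thus $\varphi=(\psi+\delta)/(2\delta)$ satisfies $\Sh_k(\varphi)\le2/r$ for every $k$.

Let $f$ be the indicator of $\{s>0\}$ or of $\{s\ge0\}$. It is monotone, and it differs from $\varphi$ only where $|s|<\delta$. For $p\in[r^{-1/2},1-r^{-1/2}]$, the quantities $I_k(p)$ of $f$ and of $\varphi$ differ by at most $r^{1/2}\mu_p(|s|<\delta)$. For other $p$ we use $I_k(p)\le1$. Integration gives
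\[
\Sh_k(f)\le2r^{-1/2}+2/r+r^{1/2}\cdot2/r\le6r^{-1/2}.
\]
Moreover $|\nu(f=0)-\pi|\le2/r$, since $Q_\pi(s)=0$. By Lemma 3.2, as $r\to\infty$,
\[
\mu_p(s>0)\to1\ \text{ for }p>\pi,\qquad\mu_p(s<0)\to1\ \text{ for }p<\pi .
\]

\medskip\noindent{\em Step 4. A copy of $\cB$.} Choose $c$ uniformly at random. For a set $\Lambda$ of labels, $c^{-1}(\Lambda)$ has law $\mu_p$ with $p=\pi|\Lambda|/q$. The number of sets $\Lambda$ does not depend on $r$. So for large $r$ there is a map $c$ under which every label is carried by an active coordinate, and for which
\[
s_{c^{-1}(\Lambda)}>0\ \text{ if }|\Lambda|\ge q(1+\varepsilon/2),\qquad
s_{c^{-1}(\Lambda)}<0\ \text{ if }|\Lambda|\le q(1-\varepsilon/2).
\]
Let $z$ be the parameters of this copy.

Suppose $z_i>\varepsilon$. Let $\Lambda$ consist of the labels $(S,j)$ with $i\in S$ and $j\le q\lambda_S(z)$. Then $|\Lambda|\ge q(1+z_i)-2^n\ge q(1+\varepsilon/2)$. For $A=c^{-1}(\Lambda)$ we get $p_{c,i}\ge v_A\gg p_A$, which is impossible.

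Suppose $z_i<-\varepsilon$. Let $\Lambda$ consist of the labels $(S,j)$ with $i\in S$ and $j<q\lambda_S(z)+1$. Then $|\Lambda|\le q(1+z_i)+2^n\le q(1-\varepsilon/2)$. Now $p_{c,i}\le v_A\ll p_A$, which is again impossible.

So $\|z\|_\infty\le\varepsilon$. On this copy, a coordinate labelled $(S,j)$ is therefore a non-negative multiple of $\one_S$. The multiple is zero if $S\notin\cB$. It is positive if $S\in\cB$, $j=1$ and the coordinate is active. Thus the trace of $\cG(p)$ on the copy is $\cB$, up to renaming. Hence $\cB\in\cC$.\eop

\section{A related result for non-levelled games}

In this section the solution is defined only on non-levelled games, so CONS is the usual Davis--Maschler consistency. The second case of Lemma 2.1 survives in approximate form for two-person TU games.

\head{Theorem 4} {\em Let $\sigma$ satisfy PO, NE, SL and CONS on the non-levelled games in $\Gamma$. Let $x,b\in\R^2$ with $x\ll b$, and let $\varepsilon>0$. Then, on some pair of players, $\sigma$ selects $x$ in a TU game whose stand-alone pay-offs are within $\varepsilon$ of $b_1$ and $b_2$.}

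\head{Proof.} Choose $\gamma>0$ with $5\gamma\le b_l-x_l$ for $l=1,2$. Choose finite sets $\Theta_l\subset(0,1]$ such that each $s\in[\gamma,5\gamma]$ satisfies $|s/\theta-(b_l-x_l)|<\varepsilon$ for some $\theta\in\Theta_l$.

Take a set $N$ of three hosts. For each ordered pair $(i,j)$ of distinct hosts and each $(\theta,\theta')\in\Theta_1\times\Theta_2$, add two observers. One is attached to $i$, with weight $\theta$ and target $x_1$. The other is attached to $j$, with weight $\theta'$ and target $x_2$. Let $M$ be the set of all players, and define $S^*$ as in Lemma 1.3.

Let $z_m$ be the pay-off of $m$ minus his target, where hosts have target $0$. For a host $i$, put $t_i=z_i+\sum_d\theta_dz_d$, summing over his observers $d$ with their weights $\theta_d$. For observers $d$ and proper coalitions $S$ of $N$, set
\begin{align*}
W(M)&=\{z(M)\le0\},& W(M\setminus\{d\})&=\{z(M\setminus\{d\})\le0\},\\
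W(S^*)&=\{t(S)\le\gamma\},& W(\{d\})&=\{z_d\le0\}.
\end{align*}
Every other coalition $E$ is idle, with the set $\{\sum_{m\in E}\exp(z_m+2\gamma)\le1\}$. It blocks only if $z_E\ll-2\gamma\one$. This game is non-levelled. Take an outcome selected by $\sigma$; its blocking family is partnered.

If $z_d>0$, the host of $d$ objects against $d$, but not conversely. So all $z_d\le0$. It follows that $t_i\le z_i$ and $t(N)\ge z(M)=0$. It also follows that the trace of the blocking family on $N$ is $\{S\mid t(S)<\gamma\}$.

Name the hosts so that $t_i\le t_k\le t_j$. If $t_i\le-2\gamma$, then $t_j+t_k\ge2\gamma$ and $t_j\ge\gamma$. So $i$ would object against $j$, but not conversely. Hence all hosts get more than $-2\gamma$. No host then objects against his own observers, so all $z_d=0$. Thus $t(N)=0$, and each $t_i$ lies in $(-2\gamma,4\gamma)$.

For distinct hosts $i,j$, the largest value of $\gamma-t(S)$ with $i\in S$ and $j\notin S$ is
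\[
s_{ij}=\gamma+\max\{-t_i,t_j\}\le5\gamma .
\]
Some two hosts have $t_it_j\ge0$, and for them $s_{ij},s_{ji}\ge\gamma$. Consider a pair $d,d'$ of observers added for $(i,j)$ and $(\theta,\theta')$. Its reduced game is the TU game with total $x_1+x_2$ and stand-alone pay-offs $x_1+s_{ij}/\theta$ and $x_2+s_{ji}/\theta'$. Indeed, the coalitions not of the form $S^*$ that separate $d$ from $d'$ offer neither of them more than his target. Choose $\theta,\theta'$ suitably and apply CONS.\eop

Thus, even on the classical domain, a solution satisfying these four axioms cannot exclude, for all pairs of players, any open interval of proportions for dividing a loss.

\section{A concluding remark}

On TU games alone, the prenucleolus satisfies Axioms 1--6 and uses the exact sizes of the excesses. On $\Gamma$, every minimal solution uses only the list of blocking coalitions. Two questions remain open. We do not know whether ``spanning'' can be dropped from Theorem 3(ii), which would make $\beta$ the only minimal solution. Nor do we know how much of Theorem 1, beyond Theorem 4, holds for solutions defined only on non-levelled games.

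\section*{References}

\begin{description}
\item Bhattacharya, A. (2022). ``A look back at the core of games in characteristic function form: some new axiomatization results''. arXiv:2208.01690.

\item Brakensiek, J., V. Guruswami and S. Sandeep (2023). ``Conditional dichotomy of Boolean ordered promise CSPs''. {\em TheoretiCS}, {\bf 2}.

\item Davis, M. and M. Maschler (1965). ``The kernel of a cooperative game''. {\em Naval Research Logistics Quarterly}, {\bf 12}, 223--259.

\item Friedgut, E. (1998). ``Boolean functions with low average sensitivity depend on few coordinates''. {\em Combinatorica}, {\bf 18}, 27--35.

\item Kalai, G. (2004). ``Social indeterminacy''. {\em Econometrica}, {\bf 72}, 1565--1581.

\item Kannai, Y. and M. H. Wooders (2000). ``A further extension of the KKMS theorem''. {\em Mathematics of Operations Research}, {\bf 25}, 539--551.

\item Kohlberg, E. (1971). ``On the nucleolus of a characteristic function game''. {\em SIAM Journal on Applied Mathematics}, {\bf 20}, 62--66.

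\item Moldovanu, B. (1990). ``Stable bargained equilibria for assignment games without side payments''. {\em International Journal of Game Theory}, {\bf 19}, 171--190.

\item Orshan, G. and P. Sudh\"olter (2010). ``The positive core of a cooperative game''. {\em International Journal of Game Theory}, {\bf 39}, 113--136.

\item Orshan, G. and J. M. Zarzuelo (2000). ``The bilateral consistent prekernel for NTU games''. {\em Games and Economic Behavior}, {\bf 32}, 67--84.

\item Peleg, B. (1985). ``An axiomatization of the core of cooperative games without side payments''. {\em Journal of Mathematical Economics}, {\bf 14}, 203--214.

\item Peleg, B. (1986). ``On the reduced game property and its converse''. {\em International Journal of Game Theory}, {\bf 15}, 187--200.

\item Reny, P. J. and M. H. Wooders (1996). ``The partnered core of a game without side payments''. {\em Journal of Economic Theory}, {\bf 70}, 298--311.

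\item Serrano, R. and K.-I. Shimomura (1998). ``Beyond Nash bargaining theory: the Nash set''. {\em Journal of Economic Theory}, {\bf 83}, 286--307.

\item Serrano, R. and K.-I. Shimomura (2006). ``A comparison of the average prekernel and the prekernel''. {\em Mathematical Social Sciences}, {\bf 52}, 288--301.

\item Shapley, L. S. (1973). ``On balanced games without side payments'' in {\em Mathematical Programming} (T. C. Hu and S. M. Robinson, Eds.), pp. 261--290. New York: Academic Press.

\item Sobolev, A. I. (1975). ``The characterization of optimality principles in cooperative games by functional equations'' (in Russian). {\em Mathematical Methods in the Social Sciences}, {\bf 6}, 94--151.

\item Sudh\"olter, P. and B. Peleg (2000). ``The positive prekernel of a cooperative game''. {\em International Game Theory Review}, {\bf 2}, 287--305.
\end{description}

\end{document}
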